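# Memory Substitutes for Samples in Convex MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dynamics of a convex Markov decision process (MDP) are known, a mixture of stationary policies is optimal and memory is useless. We show that when the dynamics are learned, the memory of the deployed policy trades against the number of training samples, and we determine the rate of exchange. Consider average-reward MDPs of fixed size and diameter with a Lipschitz convex objective. Learning an $\epsilon$-optimal policy with $M$ memory states takes $\Theta(\log(1/\delta)/(M\epsilon^3))$ samples, for every $M$ up to order $1/\epsilon$. At that point the $1/\epsilon^2$ rate of standard reinforcement learning is reached, and on large state spaces no polynomial amount of memory lowers its exponent appreciably. For objectives with an $\alpha$-Hölder gradient, the memory needed to reach $1/\epsilon^2$ is $\Theta(\epsilon^{-(1-\alpha)/(1+\alpha)})$. In particular, the rate that Zahavy et al. conjectured for mixtures of stationary policies is attainable for smooth objectives and for no weaker Hölder class.

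## 1 Introduction

A reinforcement learning (RL) agent is judged by the long-run frequencies $d$ with which it visits state-action pairs. The achievable frequencies form a polytope $\mathcal K$. Standard RL optimizes a linear function over this polytope, and a convex MDP optimizes a convex one:

$$\text{RL:}\quad\max_{d\in\mathcal K} r\cdot d,\qquad\qquad \text{Convex MDP:}\quad f^{\rm OPT}=\min_{d\in\mathcal K} f(d).\tag{1}$$

Zahavy, O'Donoghue, Desjardins and Singh [1] reduce the second problem to the first. No fixed reward will do, so a *cost player* tracks the agent's past behaviour and keeps revising the reward. When training ends, the cost player is discarded along with everything it remembers, and a mixture of stationary policies is deployed.

For MDPs of finite diameter, their $\tilde O(1/\epsilon^2)$ sample bound assumes that the cost player sees exact occupancies. They conjecture that estimated occupancies would give the same rate, and that the dependence on the failure probability $\delta$ can be made logarithmic.

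We ask whether anything is lost by discarding the memory. How many samples are needed if the deployed agent may keep $M$ internal states? For linear objectives, $M=1$ already gives the rate $1/\epsilon^2$ [4]. For Lipschitz convex objectives, we prove that until this rate is reached,

> *the number of training samples times the number of memory states is of order $1/\epsilon^3$.*

**Firstly**, we prove the lower bound on an MDP with two states, two actions and diameter one. It applies to every learning algorithm, even though the deployed agent sees an unlimited stream of new transitions.

**Secondly**, we give a matching algorithm. It makes the occupancy depend linearly on a restart distribution, and samples approximately from the right restart distribution with a single counter.

**Finally**, we determine how smoothness changes the trade-off (Table 1), and show that further memory gives little once the rate $1/\epsilon^2$ is reached.

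| Objective | Samples with $M\lesssim M_*$ states | Memory $M_*$ needed for $1/\epsilon^2$ |
|---|---|---|
| Lipschitz, e.g. apprenticeship learning in total variation | $\epsilon^{-3}/M$ | $1/\epsilon$ |
| $\alpha$-Hölder gradient | $\epsilon^{-(3+\alpha)/(1+\alpha)}/M$ | $\epsilon^{-(1-\alpha)/(1+\alpha)}$ |
| Lipschitz gradient | $\epsilon^{-2}$ | $1$ |

*Table 1: Tight rates for MDPs of fixed size and diameter, at constant confidence.*

## 2 Reinforcement Learning Preliminaries

We consider MDPs with at most $S$ states, at most $A$ actions, a fixed initial state and an unknown kernel $P$. Throughout, $S,A\ge2$ and $\epsilon\le1$. The *diameter* is at most $D\ge1$, meaning that any state can be reached from any other in expected time at most $D$ [3]. With $\Delta$ the simplex over state-action pairs,

$$\mathcal K(P)=\Big\{d\in\Delta:\ \sum_a d(s',a)=\sum_{s,a}d(s,a)P(s'|s,a)\ \ \forall s'\Big\}.$$

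**Definition 1 (Controller).** An *$M$-state controller* has a memory $m\in\{1,\dots,M\}$, initially $1$. It draws actions from a rule $\pi(a|s,m)$ and updates its memory by a rule $\psi(m'|s,m,a,s')$. Its occupancy is
$$d(s,a)=\lim_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P(s_t=s,a_t=a).$$
A *mixed* controller draws an $M$-state controller from an arbitrary distribution at time zero. Its occupancy is the corresponding average.

These occupancies lie in $\mathcal K(P)$. The initial draw and the description of the rules are not charged as memory. Thus $M=1$ gives mixtures of stationary policies, which are the outputs of the meta-algorithm of [1] and realize all of $\mathcal K(P)$ [2]. A cost player with $M$ internal states, coupled to a stationary response to its current cost, is an $M$-state controller.

**Definition 2 (Objectives).** For $\alpha\in[0,1]$, the class $\mathcal F_\alpha$ consists of the convex functions $f:\mathbb R^{S\times A}\to\mathbb R$ that are $1$-Lipschitz in $\|\cdot\|_1$ and satisfy
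$$f(y)\le f(x)+\lambda\cdot(y-x)+2\|y-x\|_1^{1+\alpha}\qquad\forall x,y\in\Delta,\ \lambda\in\partial f(x).\tag{2}$$

For $\alpha=0$, condition (2) is automatic, and the Lipschitz condition is the assumption of [1] that costs are bounded by one. For $\alpha=1$, it says that $f$ is smooth.

A learner knows $f$ and all the parameters above. It may adaptively choose pairs $(s,a)$ and sample from $P(\cdot|s,a)$. It succeeds if it outputs a mixed $M$-state controller with $f(d)-f^{\rm OPT}\le\epsilon$. Let $n_\alpha(\epsilon,\delta,M)$ be the least sample budget with which some learner succeeds with probability $1-\delta$, for every such MDP and every $f\in\mathcal F_\alpha$.

## 3 The Trade-off Between Memory and Samples

Define $M_*=\epsilon^{-(1-\alpha)/(1+\alpha)}$.

**Theorem 1 (Lower bound).** *If $M\epsilon^{1/(1+\alpha)}\le1/1200$ and $\delta\le1/8$, then for an absolute constant $c>0$,*
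$$n_\alpha(\epsilon,\delta,M)\ge c\,\frac{M_*}{M}\cdot\frac{\log(1/\delta)}{\epsilon^2}.$$

**Theorem 2 (Upper bound).** *For every $M\ge1$ and an absolute constant $C$,*
$$n_\alpha(\epsilon,\delta,M)\le C\,D^4S^{10}A\Big(1+\frac{M_*}{M}\Big)\frac{\log(SA/\delta)}{\epsilon^2}.$$

Fix $S,A,D$, and let $\epsilon\le1200^{-2}$ and $\delta\le1/8$. The two theorems give

$$n_\alpha(\epsilon,\delta,M)=\Theta\!\left(\frac{\log(1/\delta)}{M\,\epsilon^{(3+\alpha)/(1+\alpha)}}\right)\qquad\text{for all }M\le\max\{1,M_*/1200\}.\tag{3}$$

Hence $O(\log(1/\delta)/\epsilon^2)$ samples suffice if and only if $M=\Omega(M_*)$.

**The conjecture of [1].** For smooth objectives, a model-based learner with a stationary output attains the conjectured dependence on both $\epsilon$ and $\delta$. For $\alpha<1$, no choice of cost player, policy player or occupancy estimator attains $\tilde O(1/\epsilon^2)$ with constants depending only on $S,A,D$. The obstruction is the form of the output.

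## 4 Why Memory Is Needed

Take two states and two actions. The action *jump* moves to the other state. The action *wait* does so with a small probability, about $p$, and otherwise stays. The goal is to spend equal time waiting in the two states while jumping as little as possible.

An $\epsilon$-optimal agent can afford to jump only at rate $O(\epsilon)$. If $p$ is much larger, the split of time is governed by the ratio of the two leak probabilities. Learning this ratio to accuracy $\epsilon$ takes about $1/(p\epsilon^2)$ samples.

A controller with memory can instead react to the leaks it observes and adjust its jumps. The next lemma limits how strongly it can react.

**Lemma 1.** *Suppose $P$ and $P'$ differ at only one state, and $e^{-\eta}P\le P'\le e^{\eta}P$ entrywise. The occupancies $d,d'$ of any mixed $M$-state controller under $P,P'$ satisfy $e^{-2M\eta}d\le d'\le e^{2M\eta}d$ entrywise.*

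A relative change $\eta$ in one leak shifts a flow of order $p\eta$. By Lemma 1, the jump rates respond by only $O(M\eta\epsilon)$. When $p$ is a large multiple of $M\epsilon$, the controller cannot compensate, so the learner must pay the $1/(p\epsilon^2)$ samples. Appendix A turns this into a proof of Theorem 1.

## 5 A Controller with One Counter

This section treats $M\ge4S+4$. Appendix C handles smaller $M$.

### 5.1 Planning

Sample every pair $n_0$ times and let $\hat P$ be the empirical kernel. Put $\xi=8\log(2S^2A/\delta)/n_0$ and $\sigma=2\sqrt{S\xi}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
$$|P(s'|s,a)-\hat P(s'|s,a)|\le\sqrt{\xi\hat P(s'|s,a)}+\xi\qquad\forall s,a,s'.\tag{4}$$
We work on this event. When $S\xi\le1$, it gives $\|P(\cdot|s,a)-\hat P(\cdot|s,a)\|_1\le\sigma$.

Let $\hat x$ minimize $f$ over $\mathcal K(\hat P)$. Write ${\rm out}(d)$ for the mass of $d$ outside the support of $\hat x$. To *navigate* to a state means to follow a stationary policy that minimizes its expected hitting time under $\hat P$.

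**Lemma 2.** *Suppose $\sigma\le1/(2D)$. Navigation takes expected time at most $2D$ under $\hat P$ and at most $4D$ under $P$. Moreover, every $d\in\mathcal K(P)$ satisfies*
$$f(d)-f^{\rm OPT}\le4D\sigma+6D\,{\rm out}(d)+2\|d-\hat x\|_1^{1+\alpha}.$$

It remains to realize an occupancy close to $\hat x$ under the unknown $P$. We set $\kappa=\epsilon/(1000D^2S)$ and take the least $n_0$ for which
$$\xi\le\min\Big\{\frac{\kappa^2}{200S^5},\ \frac{\kappa M\epsilon^{2/(1+\alpha)}}{10^6S^8}\Big\}.\tag{5}$$
In particular, $\sigma\le\kappa/(2S)\le1/(2D)$.

### 5.2 Restarts Make the Correction Linear

Let $u$ be the uniform distribution on states. Define
$$x=(1-2\kappa)\hat x,\qquad x(s)=\sum_ax(s,a),\qquad \mu(s)=\frac{x(s)+\kappa u(s)}{1-\kappa}.$$
Then $\mu$ is a distribution. Given a *home state* $o$, the controller acts in rounds. A round that starts at $s$ does one of three things:

- With probability $\kappa$, it travels to $o$.
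- With probability $\kappa/(S\mu(s))$, it travels to a state drawn from $\mu$.
- With probability $x(s,a)/\mu(s)$, it plays action $a$ once.

A travel consists of one arbitrary step followed by navigation, so its mean length is at most $5D$.

Let $F(s,s')=\sum_ax(s,a)P(s'|s,a)$, define $\hat F$ in the same way from $\hat P$, and put $E=F-\hat F$. Rounds of the last two kinds have the kernel
$$Q(s,s')=\frac{F(s,s')+\kappa\mu(s')/S}{\mu(s)},$$
whose rows sum to $1-\kappa$. The matrix $R=\kappa(I-Q)^{-1}$ is stochastic. Its row $R_o$ is the stationary distribution of the state at the start of a round when the home is $o$.

We write $e=(s,s')$ for an ordered pair of distinct states, and $b_e=\mathbf 1_s-\mathbf 1_{s'}$.

**Lemma 3.** *The vector $\nu^*=u+\kappa^{-1}\sum_eE_eb_e$ satisfies $\nu^*\ge u/2$ and $\nu^*R=\mu$.*

Drawing the home from $\nu^*$ would therefore cancel the model error exactly. The learner does not know $\nu^*$. However, $\nu^*$ is affine in $P$, so each pair $e$ can be corrected by a separate component of a mixture. Errors on pairs that carry a large flow also matter less, as the next lemma shows. Put
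$$\theta=\frac{\kappa}{2S(S-1)},\qquad w_e=\hat F_e+\theta,\qquad G_e=\lceil2w_e/\theta\rceil.$$

**Lemma 4.** *For every pair $e$, $\ \|b_eR\|_1\le5S\kappa/w_e$.*

### 5.3 Choosing the Home

> **Algorithm 1: the deployed controller**
>
> 1. Draw $e=(s,s')$ uniformly. This is the initial draw of the mixture.
> 2. If $G_e>M/4$, choose $o\in\{s,s'\}$ by a fair coin and go to step 5.
> 3. Start a counter at $0$ and repeat the following until it reaches $\pm G_e$.
>    - Navigate to $s$ and play $a$ with probability $x(s,a)/x(s)$, or any action if $x(s)=0$.
>    - Let $Y=x(s)$ if the next state is $s'$, and $Y=0$ otherwise.
>    - Increase the counter with probability $(Y+\theta)/4$, decrease it with probability $w_e/4$, and otherwise leave it unchanged.
> 4. With probability $2w_e/(\theta G_e)$, set $o=s$ if the counter is positive and $o=s'$ if it is negative. Otherwise use a fair coin.
> 5. Run rounds with home $o$ forever.

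The counter uses $2G_e-1\le M/2$ memory states. Step 5 stores which of $s,s'$ is the home, together with either a travel target or the symbol "play". This takes $2(S+1)\le M/2$ further states. So Algorithm 1 is a mixed $M$-state controller.

Let $z_e=\mathbb P(o=s\mid e)-\mathbb P(o=s'\mid e)$. The home then has the distribution
$$\nu=u+\kappa^{-1}\sum_e\theta z_eb_e .\tag{6}$$

**Lemma 5.** *If $G_e\le M/4$, then $|\theta z_e-E_e|\le5E_e^2/\theta$.*

The counter thus removes the first-order error on all pairs whose flow is below order $M\theta$. On the other pairs, Lemma 4 bounds the effect of the error by $O(S\sqrt{\xi/(M\theta)})$. This is where samples and memory enter as a product. Appendix B completes the proof of Theorem 2.

## 6 Larger Memories

A controller with enough memory could do all of its learning after deployment. One might therefore expect the term $1/\epsilon^2$ in Theorem 2 to disappear once $M$ passes $1/\epsilon$. The next result rules this out.

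**Theorem 3.** *Fix $\beta\ge0$, $\tau\in(0,1)$, $S>2+8(1+\beta)/\tau$ and $D\ge2S$. For all sufficiently small $\epsilon$ and all $M\le\epsilon^{-\beta}$,*
$$n_0(\epsilon,1/8,M)\ge\frac{\epsilon^{-2+\tau}}{32S}.$$

For Lipschitz objectives and $M=\epsilon^{-\beta}$, the exponent of $1/\epsilon$ in the sample complexity is therefore $\max\{3-\beta,2\}$. This is exact for $\beta<1$. For $\beta\ge1$, it holds up to an error that vanishes as $S$ grows with $D\ge2S$. The proof is a counting argument, given in Appendix D.

## 7 Discussion

In a convex MDP, memory does not enlarge the set of achievable occupancies, but it makes a given occupancy cheaper to learn. Until the rate of standard RL is reached, the sample complexity is inversely proportional to the number of memory states.

The closest sample bounds concern memoryless outputs under other assumptions. Hazan et al. [5] treat smooth objectives in discounted MDPs. Wei, Li and Yang [6] obtain $\tilde O(1/\epsilon^2)$ for constrained average-reward MDPs, assuming among other things a bound on the bias spans of all deterministic policies. In our two-state example, such spans are of order $1/p$ although the diameter is one. Cheung [7] and Yu, Baek and Lee [8] study agents that never stop learning and are scored on their own trajectory.

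Finite memory has been studied for multiple mean-payoff objectives with a known model [9], and for learning a single mean payoff [10]. Memory-sample lower bounds such as that of Raz [11] restrict the learner, whereas our learner is unrestricted and only its output is small. We know of no published trade-off of the form (3).

Several of our tools are borrowed. Leighton and Rivest [12] used the Markov chain tree theorem to limit finite-memory estimators, and Lemma 1 is an entrywise perturbation bound of the kind proved by O'Cinneide [13]. The counter is the classical finite-memory test of Hellman and Cover [14]. We use it to manufacture a coin of prescribed bias, as in Bernoulli factories [15]. Linearity in the restart distribution is familiar from personalized PageRank [16]. Theorem 3 combines the standard packing of convex sets by spherical caps [17], Maurey's sampling argument, and the counting of sign patterns [18].

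Our results have three main limitations. The dependence on $S,A,D$ is polynomial, but we do not claim that it is tight. The results concern the average-reward criterion and, as in [1], apply $f$ to the expected occupancy. Finally, Theorem 2 uses a generative model. The lower bounds cover single-trajectory learners as well, and the samples in Section 5.1 can be gathered along one trajectory by the method of [19].

## Appendix A: Proof of Theorem 1

We use the following form of the tree theorem, which does not require irreducibility. A *forest* of a finite Markov chain is an acyclic set of positive-probability transitions, with at most one leaving each state. Its weight is the product of their probabilities. A state with no outgoing transition in the forest is a *root*.

**Markov chain tree theorem [12].** *Consider the forests with the largest possible number of transitions. The long-run frequency of $j$ when starting from $i$ equals the total weight of those in which the path from $i$ ends at the root $j$, divided by the total weight of all of them.*

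**Proof of Lemma 1.** Fix an unmixed controller. The pair (state, memory) is a Markov chain. Replacing $P$ by $P'$ preserves its support and changes only $M$ rows, each entry by a factor in $[e^{-\eta},e^\eta]$. A forest uses at most one entry from each row, so its weight changes by a factor in $[e^{-M\eta},e^{M\eta}]$. Long-run frequencies therefore change by a factor in $[e^{-2M\eta},e^{2M\eta}]$. These bounds survive multiplying by $\pi(a|s,m)$, summing over $m$ and mixing. ∎

**Proof of Theorem 1.** Set
$$\zeta=4\epsilon^{1/(1+\alpha)},\qquad\eta=12\zeta,\qquad p=50M\epsilon.$$
The hypothesis gives $M\eta\le1/25$ and $p\le1/24$.

For $i\in\{0,1\}$, let $P^i$ be the MDP of Section 4 in which waiting leaves state 1 with probability $p(1+i\eta)$ and leaves state 2 with probability $p$. Both MDPs have diameter one. They satisfy the hypothesis of Lemma 1, since $1+\eta\le e^\eta$ and $1-p\eta/(1-p)\ge e^{-\eta}$.

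Write $x_1,x_2$ for the occupancies of waiting and $j_1,j_2$ for those of jumping. Let
$$f(d)=j_1+j_2+\varphi(x_1-x_2),\qquad\varphi(t)=\int_0^{|t|}\min\{v,1\}^\alpha\,dv.$$
The subgradients of $\varphi$ are bounded by one and are $\alpha$-Hölder with constant $2$, so $f\in\mathcal F_\alpha$.

The balance equation of $\mathcal K(P^i)$ reads
$$i\eta x_1=(x_2-x_1)+(j_2-j_1)/p.\tag{7}$$
Taking $x_1=x_2$, $j_1=0$ and $j_2=i\eta px_1$ shows that $f^{\rm OPT}\le p\eta/2\le\epsilon$ in both MDPs.

Suppose one mixed $M$-state controller is $\epsilon$-optimal in both, and mark its occupancies with the superscript $i$. Then $f(d^i)\le2\epsilon$, so
$$j_1^i+j_2^i\le2\epsilon,\qquad|x_1^i-x_2^i|\le\zeta,\qquad x_1^i\ge1/3.\tag{8}$$
Lemma 1 gives $|j_s^1-j_s^0|\le(e^{2M\eta}-1)j_s^0\le4M\eta j_s^0$. Subtracting the two instances of (7),
$$\frac\eta3\le\eta x_1^1\le2\zeta+\frac{8M\eta\epsilon}{p}=\Big(\frac16+\frac4{25}\Big)\eta<\frac\eta3 .$$
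This is a contradiction, so no output succeeds in both MDPs.

A successful learner therefore tests $P^0$ against $P^1$ with both error probabilities at most $\delta$. Each sample contributes at most $(p\eta)^2/(p(1-p))\le2p\eta^2$ to the Kullback–Leibler divergence of the transcript under $P^1$ from that under $P^0$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-2np\eta^2}$. Hence
$$n\ge\frac{\log(1/(4\delta))}{230400\,M\,\epsilon^{1+2/(1+\alpha)}}.\qquad∎$$

For $\alpha=0$, the same proof covers the apprenticeship learning objective $\frac12\|d-d_E\|_1$, where $d_E$ is uniform on the two waiting pairs. Both $f^{\rm OPT}\le p\eta/2$ and (8) remain valid.

## Appendix B: Proof of Theorem 2 for $M\ge4S+4$

**Proof of Lemma 2.** Fix a target. Its optimal hitting times under $P$ lie in $[0,D]$, and the optimal policy decreases them by one per step in expectation. Under $\hat P$, the same policy decreases them by at least $1-\sigma D/2\ge1/2$. So the optimal hitting times under $\hat P$ lie in $[0,2D]$. Under $P$, navigation decreases these by at least $1-\sigma D\ge1/2$ per step, which gives the bound $4D$.

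Choose $\lambda\in\partial f(\hat x)$ such that $\hat x$ minimizes $\lambda\cdot d$ over $\mathcal K(\hat P)$. The average-cost optimality equation for $\hat P$ [2] provides a function $h$ with
$$g(s,a):=\lambda(s,a)-\lambda\cdot\hat x+(\hat Ph)(s,a)-h(s)\ge0 .$$
Summing this inequality along a navigation path, and using $\|\lambda\|_\infty\le1$, gives ${\rm span}(h)\le4D$. Thus $g\le6D$. Since $\hat x\cdot g=0$, the function $g$ vanishes on the support of $\hat x$.

For $d\in\mathcal K(P)$, we have $\lambda\cdot(d-\hat x)=d\cdot g+d\cdot(P-\hat P)h$. The last term is at most $2D\sigma$ in absolute value. Therefore
$$-2D\sigma\le\lambda\cdot(d-\hat x)\le2D\sigma+6D\,{\rm out}(d).$$
The left inequality and convexity give $f^{\rm OPT}\ge f(\hat x)-2D\sigma$. The right inequality and (2) finish the proof. ∎

Call a nonnegative matrix *balanced* if each row sum equals the corresponding column sum. The matrix $\hat F$ is balanced, with row sums $x(s)$. The rows of $E$ sum to zero. By (4), Cauchy–Schwarz and $\xi\le\theta$,
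$$\sum_{s,s'}|E(s,s')|\le\sigma,\qquad|E_e|\le\sqrt{\xi\hat F_e}+\xi\le2\sqrt{\xi w_e}.\tag{9}$$

**Proof of Lemma 3.** By the definitions of $Q$ and $\mu$, and the balance of $\hat F$,
$$(\mu(I-Q))(s')=(1-\kappa)\mu(s')-\sum_sF(s,s')=\kappa u(s')-\sum_sE(s,s').$$
Since the rows of $E$ sum to zero, the right side equals $\kappa\nu^*(s')$. Hence $\mu=\nu^*R$. By (9), $\nu^*(s')\ge1/S-\sigma/\kappa\ge1/(2S)$. ∎

Lemma 4 rests on a bound for level sets of a function on a balanced flow.

**Lemma 6.** *Let $\hat F$ be balanced and let $h$ be any function on states. Put*
$$B=\sum_s\Big|\sum_{s'}\hat F(s,s')(h(s)-h(s'))\Big|,\qquad\Phi(U)=\sum_{s\in U,\,s'\notin U}\hat F(s,s').$$
*If $\Phi(U)\ge\phi$ for every set $U$ containing exactly one of $s,s'$, then $\phi\,|h(s)-h(s')|\le(S-1)B$. The hypothesis always holds with $\phi=\hat F(s,s')$.*

**Proof.** By balance, the flow into any set $U$ also equals $\Phi(U)$. This proves the last sentence.

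Number the states so that $h(1)\ge\dots\ge h(S)$, and let $U=\{1,\dots,k\}$. Replacing row sums by column sums and cancelling the terms inside $U$,
$$B\ge\sum_{i\in U}\sum_j\hat F(i,j)(h(i)-h(j))=\sum_{i\in U,\,j\notin U}\big(\hat F(j,i)h(i)-\hat F(i,j)h(j)\big)\ge\Phi(U)\,(h(k)-h(k+1)).$$
Sum over the at most $S-1$ values of $k$ for which $U$ separates $s$ from $s'$. ∎

**Proof of Lemma 4.** Let $\|g\|_\infty\le1$ and $h=Rg$. Then $\|h\|_\infty\le1$ and $h-Qh=\kappa g$. Multiply row $s$ of this equation by $\mu(s)=x(s)+\kappa/S+\kappa\mu(s)$ to obtain
$$\sum_{s'}F(s,s')(h(s)-h(s'))=\kappa\mu(s)(g(s)-h(s))+\frac\kappa S(\mu\cdot h-h(s)).$$
The absolute values of the right sides sum to at most $4\kappa$. By (9), the quantity $B$ of Lemma 6 is at most $4\kappa+\sigma\le5\kappa$.

It follows that $\hat F_e|h(s)-h(s')|\le5(S-1)\kappa$. Also $\theta|h(s)-h(s')|\le2\theta\le\kappa$. Add these two bounds and maximize over $g$. ∎

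**Proof of Lemma 5.** We drop the subscript $e$. Since $\mathbb EY=F$, the counter is a random walk that moves up with probability $(w+E)/4$ and down with probability $w/4$. Put $\rho=E/w$. By (9) and $\xi\le\theta/16$, we have $|\rho|\le1/2$.

The walk ends at $+G$ with probability $(1+\rho)^G/(1+(1+\rho)^G)$. Hence
$$\theta z=\frac{2w}{G}\tanh\Big(\frac G2\log(1+\rho)\Big).$$
We use $|\tanh y-y|\le y^2$, $\ |\log(1+\rho)-\rho|\le\rho^2$ and $|\log(1+\rho)|\le\frac32|\rho|$. Since $G\le3w/\theta$ and $w\ge\theta$,
$$|\theta z-E|\le\tfrac98wG\rho^2+w\rho^2\le5E^2/\theta.\qquad∎$$

**Proof of Theorem 2.** Lemmas 3 and 4, together with (6), give
$$\|\nu R-\mu\|_1\le\sum_e\frac{5S}{w_e}\,|\theta z_e-E_e|.$$
If $G_e\le M/4$, Lemma 5 and (9) bound the summand by $100S\xi/\theta$. Otherwise $z_e=0$ and $w_e\ge\theta M/12$, so (9) bounds it by $35S\sqrt{\xi/(\theta M)}$. Using $1/\theta\le2S^2/\kappa$ and (5),
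$$\|\nu R-\mu\|_1\le\frac{200S^5\xi}{\kappa}+50S^4\sqrt{\frac{\xi}{\kappa M}}\le\kappa+\frac{\epsilon^{1/(1+\alpha)}}{20}.\tag{10}$$

Next we pass from rounds to time steps. The counter stops almost surely, so the occupancy is $d=\sum_o\nu(o)d_o$, where $d_o$ is the occupancy with home $o$.

Lemma 3 implies $R_o\le2S\mu$ entrywise. The long-run fraction of rounds that are travels is therefore
$$t_o=\kappa+\sum_sR_o(s)\frac{\kappa}{S\mu(s)}\le3S\kappa .$$
By the renewal-reward theorem, $d_o=(y_o+y_o')/Z_o$. Here $y_o(s,a)=R_o(s)x(s,a)/\mu(s)$ counts the steps of playing rounds and has mass $1-t_o$. The vector $y'_o\ge0$ counts the steps of travels and has mass between $t_o$ and $5Dt_o$. The normalizer $Z_o$ lies in $[1,1+5Dt_o]$. Consequently,
$${\rm out}(d_o)\le15DS\kappa,\qquad\|d_o-y_o\|_1\le30DS\kappa .$$

Since $x(s)\le\mu(s)$, we have $\|\sum_o\nu(o)y_o-x\|_1\le\|\nu R-\mu\|_1$. Combining this with (10) and $\|x-\hat x\|_1=2\kappa$,
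$$\|d-\hat x\|_1\le33DS\kappa+\epsilon^{1/(1+\alpha)}/20\le\epsilon^{1/(1+\alpha)}/10 .$$
Lemma 2 now gives $f(d)-f^{\rm OPT}\le4D\sigma+90D^2S\kappa+\epsilon/5\le\epsilon$. The learner uses $SAn_0$ samples, which by (5) is within the stated bound. ∎

## Appendix C: Proof of Theorem 2 for $M<4S+4$

In this range we output a stationary policy. Reset the parameters to $\kappa=\epsilon/(100D)$ and $\theta=\kappa/(2DS)$. Take the least $n_0$ for which
$$\xi\le\min\Big\{\frac{\theta^2}{16S^3},\ \frac{\theta\,\epsilon^{2/(1+\alpha)}}{10^5S^6}\Big\}.$$
Then $\sigma\le\theta/(2S)$, and $SAn_0$ is within the stated bound because $M=O(S)$.

Let $y\in\mathcal K(\hat P)$ be the occupancy under $\hat P$ of navigating to all the states in cyclic order. A tour has mean length at most $2DS$ and leaves every nonempty proper set of states at least once.

Put $x=(1-\kappa)\hat x+\kappa y$. Define $F,\hat F,E$ and $w_e=\hat F_e+\theta$ from this $x$. Then $\hat F$ is balanced, (9) holds, and $\Phi(U)\ge\theta$ for every nonempty proper set $U$.

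Let $\mu$ be the state marginal of $x$, and output $\pi(a|s)=x(s,a)/\mu(s)$. Every cut carries $F$-flow at least $\theta-\sigma>0$, so the chain $P_\pi$ is irreducible. Call its stationary distribution $\mu'$.

For a function $g$ on states, let $h$ solve $h-P_\pi h=g-\mu'\cdot g$, and put $B_g=\sum_s\mu(s)|g(s)-\mu'\cdot g|$. Then
$$\sum_{s'}F(s,s')(h(s)-h(s'))=\mu(s)(g(s)-\mu'\cdot g).\tag{11}$$
With $B$ as in Lemma 6, we have ${\rm span}(h)\le SB/\theta$. Hence $B\le B_g+\sigma\,{\rm span}(h)\le B_g+B/2$, so $B\le2B_g$. Applying Lemma 6 with $\phi=\hat F_e$ and with $\phi=\theta$ gives $w_e|h(s)-h(s')|\le4SB_g$.

Now sum (11) over $s$. The contribution of $\hat F$ vanishes by balance, so by (9),
$$|(\mu-\mu')\cdot g|=\Big|\sum_{e=(s,s')}E_e(h(s)-h(s'))\Big|\le8S^3\sqrt{\xi/\theta}\;B_g\le0.03\,\epsilon^{1/(1+\alpha)}B_g.$$

We apply this twice.

- Taking the supremum over $\|g\|_\infty\le1$ gives $\|d-\hat x\|_1\le\|\mu'-\mu\|_1+2\kappa\le\epsilon^{1/(1+\alpha)}/10$.
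- Let $g(s)$ be the probability that $\pi$ plays outside the support of $\hat x$ at $s$. Then $\mu\cdot g\le\kappa$, $\ \mu'\cdot g={\rm out}(d)$ and $B_g\le\kappa+{\rm out}(d)$. It follows that ${\rm out}(d)\le3\kappa$.

Lemma 2 gives $f(d)-f^{\rm OPT}\le4D\sigma+18D\kappa+\epsilon/5\le\epsilon$. ∎

## Appendix D: Proof of Theorem 3

In this proof, constants may depend on $S,\beta,\tau$.

**The instances.** Put $r=\epsilon^{1-\tau/2}$. The Euclidean unit vectors in $\mathbb R^S$ with coordinate sum zero form a sphere of dimension $S-2$. By a volume argument, it contains $L=\Theta(\epsilon^{-\tau(S-2)/4})$ vectors $v_1,\dots,v_L$ with $v_i\cdot v_j\le1-12\epsilon/r$ for $i\ne j$.

MDP $i$ has two actions. Its next state is drawn from $p_i=u+rv_i$, regardless of the current state and action. For small $\epsilon$, its diameter is at most $2S$.

Write $p$ for the state marginal of $d$, and $q$ for the total mass of the first action. For $\omega\in\{0,1\}^L$, define
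$$g_\omega(p)=\max\Big\{0,\ \max_{i:\,\omega_i=1}\big(v_i\cdot(p-u)-r+12\epsilon\big)\Big\},\qquad f_\omega(d)=\tfrac13\max\{q,\ 2g_\omega(p)-q\}.$$
Then $f_\omega\in\mathcal F_0$ and $g_\omega(p_i)=12\epsilon\omega_i$. A controller is $\epsilon$-optimal in MDP $i$ exactly when its value $q_i$ of $q$ satisfies $|q_i-12\epsilon\omega_i|\le3\epsilon$.

**Few samples force many sign patterns.** Suppose a learner succeeds with $n\le1/(32Sr^2)$ samples. Since ${\rm KL}(p_i\|u)\le Sr^2$, Pinsker's inequality shows that its transcripts under $p_i$ and under $u$ are within $1/8$ in total variation.

Run it on $f_\omega$ with samples from $u$. For each $i$, its output is then $\epsilon$-optimal in MDP $i$ with probability at least $3/4$. So for every $\omega$, some mixed controller is $\epsilon$-optimal in at least $3L/4$ of the MDPs.

By Hoeffding's inequality, we can replace this mixture by a uniform mixture of $J=O(\epsilon^{-2}\log L)$ controllers while moving every $q_i$ by at most $\epsilon$. The vector $(\mathbf 1\{q_i>6\epsilon\})_{i\le L}$ then agrees with $\omega$ in at least $3L/4$ places. Any fixed vector does so for at most a fraction $e^{-L/8}$ of all $\omega$. Uniform mixtures of $J$ controllers must therefore produce at least $e^{L/8}$ different vectors.

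**Small controllers have few sign patterns.** Such a mixture has $W=O(JM^2)$ real parameters. Fix which of them vanish, in one of at most $2^W$ ways. By the tree theorem, after clearing the positive denominators, $q_i-6\epsilon$ has the sign of a polynomial in the parameters of degree at most $k=J(2SM+1)$.

Warren's bound, in the form given in [18], says that $L\ge W$ real polynomials of degree at most $k$ in $W$ variables have at most $(8ekL/W)^W$ sign patterns. So either $L<W$ or $e^{L/8}\le(16ekL)^W$. In both cases,
$$L=O\big(\epsilon^{-2-2\beta}\log^2(1/\epsilon)\big).$$
For small $\epsilon$, this contradicts $\tau(S-2)/4>2+2\beta$. Hence $n>1/(32Sr^2)=\epsilon^{-2+\tau}/(32S)$. ∎
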